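# A PARALLEL ITERATIVE ALGORITHM FOR DIFFERENTIAL LINEAR COMPLEMENTARITY PROBLEMS: QUADRATIC CONVERGENCE FOR ALMOST EVERY INITIAL VALUE IN THE P-MATRIX CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For differential linear complementarity problems with a P-matrix, Wu and Chen gave a time-parallel algorithm whose error after $k$ iterations is $O(C^k/k!)$. We study the active-set version of their iteration, which also needs one static complementarity problem per time point and one linear ODE system per iteration, now with time-dependent coefficients. For arbitrary integrable source terms, it converges faster than $C^k/k!$ for every $C>0$, and for almost every initial value it converges Q-quadratically. Both statements hold from any bounded initial iterate, without transversality or a finite number of switchings. The convergence is doubly exponential outside a set of initial values of Hausdorff codimension at least one, and for every initial value if the sources are piecewise analytic. For small step-sizes, and outside a prescribed small fraction of a ball of initial values, the discrete algorithm reproduces $J$ implicit Euler steps exactly in $\log_2\log_2J+O(1)$ iterations. Almost-everywhere quadratic convergence extends to Z-matrices and to smooth nonlinear problems with a uniform P-function. Examples show that the orders are sharp and that exceptional initial values occur even for $C^\infty$ sources.

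**Key words.** dynamic complementarity problems, parallel computation, semismooth Newton method, quadratic convergence, maximal function

**AMS subject classifications.** 65L20, 65Y05, 49M15, 90C33

## 1. Introduction.

This paper concerns the differential linear complementarity problem (DLCP)

$$\dot x=Ax+By+f(t),\qquad 0\le y\perp Nx+g(t)+My\ge0,\qquad x(0)=x_0, \tag{1.1}$$

where $t\in(0,T)$, $x(t)\in\mathbb R^m$, and $y(t)\in\mathbb R^n$. We call the second relation the linear complementarity system (LCS). If $M$ is a P-matrix, that is, if its principal minors are positive, then $0\le y\perp q+My\ge0$ has a unique solution $Y(q)$, which is continuous in $q$ [5].

The standard discretization is the implicit Euler method

$$x_j=x_{j-1}+h\big(Ax_j+BY(Nx_j+g_j)+f_j\big),\qquad j=1,\dots,J, \tag{1.2}$$

with $h=T/J$, $t_j=jh$, $f_j=f(t_j)$, and $g_j=g(t_j)$. Its steps are sequential. To treat all time points at once, Wu and Chen [17] combined numerical Laplace inversion with the iteration

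$$\dot x^{k+1}=Ax^{k+1}+BY(Nx^k+g)+f,\qquad x^{k+1}(0)=x_0. \tag{1.3}$$

Under a sector condition on $A$, their main result [17, Theorem 2.2] bounds the iteration error by $(CT)^k/k!$ times the initial error. Wu, Zhou, and Chen [18] later proved superlinear convergence of a related method for nonlinear problems. The factorial rate cannot be improved for (1.3): for $\dot x=\max(x,0)$ with $x^0\equiv x_0>0$, the iterates are the Taylor polynomials of $x_0e^t$. Accuracy $\epsilon$ therefore costs on the order of $\log(1/\epsilon)/\log\log(1/\epsilon)$ iterations.

We pass the *active set* of the LCS to the ODE system, instead of its solution. This is Newton's method on whole trajectories, an old idea known as quasilinearization [2]. For its time-parallel use with differentiable right-hand sides, see [1, 9, 10]. The link between active sets and semismooth Newton methods is developed in [8], and Chen and Xiang [4] use a generalized Newton method within each step of (1.2).

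Our contribution is the convergence rate. In function spaces, semismoothness gives local superlinear convergence, and an order above one is obtained by assuming a bound on the measure of the nearly degenerate set; see Ulbrich [16]. For (1.1), this is an assumption about the unknown solution. With nonsmooth $g$, that solution can meet a switching surface infinitely often, and transversality need not make sense. We prove that, whatever the sources, the bound needed for order two holds at almost every initial value. The iteration count then drops to $\log_2\log(1/\epsilon)+O(1)$. To our knowledge, this result and its version with constants independent of $h$ are new.

The proof transports all switching surfaces back to time zero, adds them into a single measure, and applies the Hardy–Littlewood maximal inequality. Maximal functions were used to study ODE flows, for a different purpose, by Crippa and De Lellis [6].

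Section 2 presents the algorithm and its analysis for the P-matrix LCS. Section 3 treats Z-matrices and nonlinear problems. Section 4 gives examples of sharpness, and section 5 concludes.

## 2. The algorithm and its convergence for the P-matrix LCS.

Norms are Euclidean, $|U|$ is the Lebesgue measure of a set $U$, $\mathcal H^s$ is Hausdorff measure, and $\mathcal B(x,r)$ is a closed ball.

For $S\subseteq\{1,\dots,n\}$, let $D_S$ be the $n\times n$ matrix equal to $-M_{S,S}^{-1}$ on $S\times S$ and zero elsewhere. Put $L=\max_S\|D_S\|$, and let $D(q)=D_S$, where $S$ is the support of $Y(q)$. Then

$$Y\text{ is continuous},\quad Y(q)=D(q)q,\quad D(\cdot)\text{ is Borel with values in a finite set }\mathcal D. \tag{2.1}$$

Except for part 2 of Theorem 2.4, the proofs in this section use only (2.1). Define $A_D=A+BDN$ and, with maxima over $\mathcal D$,

$$\Lambda=\max_D\|A_D\|,\qquad \kappa=\max_{D,D'}\|A_D-A_{D'}\|,\qquad \omega=\max\Big\{0,\max_D\lambda_{\max}\big(\tfrac12(A_D+A_D^\top)\big)\Big\}.$$

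Let $\mathcal C$ be the set of vectors $c/\|N^\top c\|$, where $c^\top$ is a row of some difference $D-D'$ and $N^\top c\ne0$. Put $n_c=\max\{1,\#\mathcal C\}$. For a P-matrix, $\kappa\le2L\|B\|\|N\|$ and $n_c\le n4^n$.

**LEMMA 2.1.** *Assume* (2.1).

(i) *Let $q(s)$ be continuous on an interval $I$. Suppose that each function $(D-D')q(s)$ vanishes either everywhere or nowhere on $I$. If $Y(q(s))=Dq(s)$ at one point of $I$, then this holds on all of $I$.*

(ii) *For any $q,q'$, we have $Y(q')-Y(q)=\bar D(q'-q)$ for some $\bar D$ in the convex hull of $\mathcal D$.*

(iii) *Let $D=D(q+Ne)$. Then $\|B(Dq-Y(q))\|\le\kappa\|e\|$. Moreover, $Dq=Y(q)$ unless $0<|c^\top q|\le\|e\|$ for some $c\in\mathcal C$.*

*Proof.* (i) The finitely many sets $\{s:Y(q(s))=Dq(s)\}$ are relatively closed and cover $I$, and any two are equal or disjoint. By connectedness, each is empty or equal to $I$.

(ii) On a segment, each $(D-D')q(s)$ is affine, so it vanishes identically or at most once. Apply (i) between the isolated zeros and add the increments.

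(iii) Part (ii) gives $Dq-Y(q)=(\bar D-D)Ne$, which proves the bound. Suppose $Dq\ne Y(q)$. By continuity, the hypothesis of (i) must fail for $q(s)=q+sNe$ on $(0,1]$. So some affine function $(D'-D'')q(s)$ vanishes at a point $s\in(0,1]$ but not at $s=0$. A suitable row $c^\top$ satisfies $0\ne c^\top q=-s\,c^\top Ne$. Hence $N^\top c\ne0$, and we normalize $c$. ∎

We also need two classical facts; see [13, Theorem 7.4] and [11, Theorem 6.9].

**LEMMA 2.2.** *Let $\mu$ be a locally finite Borel measure on $\mathbb R^d$.*

(i) *The function $\mathcal M\mu(x)=\sup_{r>0}\mu(\mathcal B(x,r))/|\mathcal B(x,r)|$ satisfies $|\{\mathcal M\mu>\lambda\}|\le3^d\mu(\mathbb R^d)/\lambda$.*

(ii) *For each $s>0$, we have $\limsup_{r\to0}r^{-s}\mu(\mathcal B(x,r))<\infty$ for $\mathcal H^s$-almost every $x$.*

### 2.1. Derivation of the algorithm.

Problem (1.1) is the ODE

$$\dot x=F(t,x):=Ax+BY(Nx+g(t))+f(t). \tag{2.2}$$

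By Lemma 2.1(ii), $F(t,\cdot)$ has Lipschitz constant $\Lambda$. For integrable $f$ and $g$, which we take to be Borel and finite everywhere, there is a unique absolutely continuous solution $x(t)=\varphi_t(x_0)$. Each $\varphi_t$ is a bijection of $\mathbb R^m$, and both $\varphi_t$ and $\varphi_t^{-1}$ have Lipschitz constant $e^{\Lambda T}$.

Given $x^k$, we solve the LCS at every time, record the support of its solution, and replace $Y$ by the corresponding linear map:

$$\begin{cases}D^k(t)=D\big(Nx^k(t)+g(t)\big),\\[2pt] \dot x^{k+1}=Ax^{k+1}+BD^k(t)\big(Nx^{k+1}+g(t)\big)+f(t),\qquad x^{k+1}(0)=x_0.\end{cases} \tag{2.3}$$

As in (1.3), the complementarity problems are independent of one another and involve only the matrix $M$. There is no damping, smoothing, or line search.

### 2.2. Convergence of algorithm (2.3).

We call a function *piecewise analytic* if $[0,T]$ has a finite partition such that, inside each subinterval, the function agrees with one that is analytic near the closed subinterval.

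**THEOREM 2.3.** *Let $M$ be a P-matrix, let $A,B,N$ be arbitrary, and let $f,g$ be integrable. Start* (2.3) *from any bounded measurable $x^0$, and put $\epsilon_k=\sup_{t\in[0,T]}\|x^k(t)-x(t)\|$.*

1. *For every initial value $x_0$,*
$$\epsilon_k\le e^{\omega T}\frac{(\kappa T)^k}{k!}\,\epsilon_0\qquad\text{and}\qquad\lim_{k\to\infty}(k!\,\epsilon_k)^{1/k}=0. \tag{2.4}$$

2. *There is a function $\Gamma:\mathbb R^m\to[0,\infty]$, finite almost everywhere, such that*
$$\epsilon_{k+1}\le\kappa e^{\omega T}\,\Gamma(x_0)\,\epsilon_k^2\qquad\text{for all }k\ge0 \tag{2.5}$$
*whenever $\Gamma(x_0)<\infty$. For each ball $\mathcal B$ of radius $R$ and each $\lambda>0$,*
$$\frac{|\{x_0\in\mathcal B:\Gamma(x_0)>\lambda\}|}{|\mathcal B|}\le\frac{(12e^{2\Lambda T})^m\,n_cT}{R\lambda}. \tag{2.6}$$

3. *Let $0<\alpha\le1$. For $x_0$ outside an $\mathcal H^{m-1+\alpha}$-null set, $\epsilon_{k+1}\le C(x_0)\epsilon_k^{1+\alpha}$ for all $k$. In particular, the initial values for which no such estimate holds with any $\alpha>0$ form a set of Hausdorff dimension at most $m-1$.*

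4. *If $f,g$ are piecewise analytic, then for every $x_0$ there is an integer $\nu\ge1$ such that $\epsilon_{k+1}\le C(x_0)\epsilon_k^{1+1/\nu}$ for all $k$. If $f,g$ are constant, one can take $\nu\le m$.*

*The function $\Gamma$, the constants, and the exceptional sets do not depend on the initial iterate.*

*Note.* The first bound in (2.4) follows from the usual Picard argument, as in [17]. It brings the iterates into the region where (2.5) contracts, and from then on the number of correct digits essentially doubles at each iteration.

*Proof.* We prove the four statements in turn.

**Part A: the proof of (2.4).** Let $q(t)=Nx(t)+g(t)$ and

$$E(\epsilon)=\{t\in[0,T]:0<|c^\top q(t)|\le\epsilon\text{ for some }c\in\mathcal C\}.$$

The error $e^k=x^k-x$ satisfies

$$\dot e^{k+1}=A_{D^k}e^{k+1}+B\big(D^kq-Y(q)\big),\qquad e^{k+1}(0)=0.$$

The propagator of $A_{D^k(\cdot)}$ from $s$ to $t\ge s$ has norm at most $e^{\omega(t-s)}$. With $a_k(t)=e^{-\omega t}\|e^k(t)\|$, Lemma 2.1(iii) gives

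$$a_{k+1}(t)\le\kappa\int_{[0,t]\cap E(\epsilon_k)}a_k(s)\,ds. \tag{2.7}$$

In particular,

$$\epsilon_{k+1}\le\kappa e^{\omega T}|E(\epsilon_k)|\,\epsilon_k. \tag{2.8}$$

Enlarging the domain of integration in (2.7) to $[0,t]$ and iterating proves the first bound in (2.4).

Now fix $\epsilon>0$ and choose $k_1$ such that $\epsilon_k\le\epsilon$ for all $k\ge k_1$. Induction in (2.7) gives

$$a_{k_1+l}(t)\le\epsilon\,\frac{\big(\kappa\,|[0,t]\cap E(\epsilon)|\big)^l}{l!}.$$

Thus $\limsup_k(k!\,\epsilon_k)^{1/k}\le\kappa|E(\epsilon)|$. Since $\mathcal C$ is finite, $E(\epsilon)$ decreases to the empty set as $\epsilon\downarrow0$. This proves the limit.

**Part B: the proof of (2.5) and (2.6).** Define

$$\Gamma(x_0)=\sup_{\epsilon>0}\frac{|E(\epsilon)|}{\epsilon}.$$

Then (2.8) implies (2.5). It remains to prove (2.6), which also shows that $\Gamma$ is finite almost everywhere.

Put $\ell=e^{\Lambda T}$, and let $v_d$ be the volume of the unit ball in $\mathbb R^d$, with $v_0=1$. Consider the hyperplanes

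$$H_{c,t}=\{\xi\in\mathbb R^m:c^\top(N\xi+g(t))=0\},\qquad c\in\mathcal C.$$

Define a Borel measure on the space of initial values by

$$\mu(U)=\sum_{c\in\mathcal C}\int_0^T\mathcal H^{m-1}\big(H_{c,t}\cap\varphi_t(U)\big)\,dt. \tag{2.9}$$

Each summand is the image of Lebesgue measure on $[0,T]\times(N^\top c)^\perp$ under the Borel map $(t,\xi)\mapsto\varphi_t^{-1}\big(\xi-(c^\top g(t))N^\top c\big)$, so $\mu$ is well defined. It does not depend on $x_0$. Since $\varphi_t$ maps a ball of radius $r$ into one of radius $\ell r$,

$$\mu(\mathcal B(\xi,r))\le n_cT\,v_{m-1}(\ell r)^{m-1}. \tag{2.10}$$

The distance from $x(t)$ to $H_{c,t}$ is $|c^\top q(t)|$. If $t\in E(\epsilon)$, then some $H_{c,t}$ contains an $(m-1)$-dimensional ball of radius $\epsilon$ that lies in

$$\mathcal B(x(t),2\epsilon)\subseteq\varphi_t\big(\mathcal B(x_0,2\ell\epsilon)\big).$$

Integrating over $E(\epsilon)$ gives the key estimate

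$$v_{m-1}\,\epsilon^{m-1}|E(\epsilon)|\le\mu\big(\mathcal B(x_0,2\ell\epsilon)\big). \tag{2.11}$$

We may assume $\lambda\ge2\ell T/R$, since otherwise the right-hand side of (2.6) exceeds one. Then $|E(\epsilon)|/\epsilon\le\lambda$ for every $\epsilon\ge R/(2\ell)$. Let $\mu'$ be the restriction of $\mu$ to the ball of radius $2R$ concentric with $\mathcal B$. For $x_0\in\mathcal B$ and $\epsilon<R/(2\ell)$, (2.11) gives

$$\frac{|E(\epsilon)|}{\epsilon}\le\frac{v_m(2\ell)^m}{v_{m-1}}\,\mathcal M\mu'(x_0).$$

By Lemma 2.2(i) and (2.10),

$$|\{x_0\in\mathcal B:\Gamma(x_0)>\lambda\}|\le\frac{3^mv_m(2\ell)^m\,n_cT\,(2\ell R)^{m-1}}{\lambda}.$$

Dividing by $v_mR^m$ proves (2.6).

**Part C: the exceptional sets.** Apply Lemma 2.2(ii) to (2.9) with $s=m-1+\alpha$. Outside an $\mathcal H^s$-null set, (2.11) gives $|E(\epsilon)|\le C(x_0)\epsilon^\alpha$ for small $\epsilon$. Since $|E(\epsilon)|\le T$, this holds for all $\epsilon$ with a larger constant. Now use (2.8). Letting $\alpha\downarrow0$ gives the dimension bound.

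**Part D: piecewise analytic sources.** We first show that $x$ is piecewise analytic. This non-Zeno property goes back to Shen and Pang [12, 14]; we give a proof under (2.1).

Fix $t_*\in[0,T)$. If a curve $p(t)$ is analytic near $t_*$, each $(D-D')p(t)$ vanishes identically or has isolated zeros. Lemma 2.1(i) therefore yields

$$Y(p(t))=Dp(t)\quad\text{on a right neighborhood of }t_*,\text{ for some }D\in\mathcal D. \tag{2.12}$$

Let $u_0\equiv x(t_*)$ and $u_{l+1}(t)=x(t_*)+\int_{t_*}^tF(s,u_l(s))\,ds$. Then $x-u_l=O((t-t_*)^{l+1})$. By (2.12) and induction, each $u_l$ agrees with an analytic function on a right neighborhood of $t_*$. Some single $D$ satisfies (2.12) for $p=Nu_l+g$ for infinitely many $l$. As $Y$ is Lipschitz, $Y(q(t))-Dq(t)$ is then *flat*, meaning $O((t-t_*)^l)$ for every $l$ as $t\downarrow t_*$.

Let $u$ be the analytic solution of $\dot u=A_Du+BDg+f$ with $u(t_*)=x(t_*)$. The difference $x-u$ solves a linear ODE with a flat source, so it is flat. Hence $Y(Nu+g)-D(Nu+g)$ is flat too. By (2.12), this function is analytic to the right of $t_*$, so it vanishes there. Thus $u$ solves (2.2), and $x=u$ on a right neighborhood of $t_*$.

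The same argument applies backward in time. By compactness, $[0,T]$ splits into finitely many intervals, on each of which $x$ solves one linear ODE with analytic sources.

On each such interval, $c^\top q$ either vanishes identically or has finitely many zeros, all of finite multiplicity. The identically zero pieces contribute nothing to $E(\epsilon)$. Let $\nu\ge1$ bound the multiplicities, and let $Z$ consist of these zeros and the partition points. Then

$$E(\epsilon)\subseteq\{t:\operatorname{dist}(t,Z)\le C\epsilon^{1/\nu}\}, \tag{2.13}$$

and (2.8) gives the estimate. For constant sources, each piece of $c^\top q$ solves a homogeneous scalar linear ODE of order $m+1$, by the Cayley–Hamilton theorem. Its isolated zeros therefore have multiplicity at most $m$. ∎

### 2.3. Implementation in practice.

Applying the implicit Euler method to (2.3) gives

$$D_j^k=D(Nx_j^k+g_j),\qquad (I-hA_{D_j^k})\,x_j^{k+1}=x_{j-1}^{k+1}+h\big(BD_j^kg_j+f_j\big), \tag{2.14}$$

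with $x_0^{k+1}=x_0$.

*Remark 2.1 (parallelism and cost).* The $J$ complementarity problems in (2.14) can be solved simultaneously. The affine maps $x_{j-1}^{k+1}\mapsto x_j^{k+1}$ can then be formed simultaneously and composed by a parallel prefix computation [3], which takes $O(\log J)$ stages and $O(J)$ products of $m\times m$ matrices. No contour quadrature or sector condition is needed. These products are generally dense, however, so for large sparse $A$ one iteration can cost more than one iteration of the method in [17].

Put $L_1=(1+L\|M\|)\|N\|$, $\sigma=\omega+2L_1L\|B\|$, and $\log^+=\max\{0,\log\}$.

**THEOREM 2.4.** *Let $M$ be a P-matrix, $R>0$, and $0<\delta<1$. Let $\{x_j\}$ solve* (1.2)*, and put $\epsilon_k=\max_j\|x_j^k-x_j\|$. In parts* 1 *and* 2 *below, there is a set of data of relative measure at least $1-\delta$, possibly depending on $h$, on which every initial iterate gives*

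$$x_j^k=x_j\quad(1\le j\le J)\qquad\text{for all }k\ge k_0+\log_2\log_2(2J). \tag{2.15}$$

*The constant $C_0$ in these two parts is absolute.*

1. *Let $16h\Lambda\le1$, let $f_j,g_j$ be arbitrary, and let $x_0$ range over a ball of radius $R$. Then one can take*
$$k_0=C_0\Big[m(1+\Lambda T)+\log^+\frac{n_c\epsilon_0}{R\delta}\Big].$$

2. *Let $8h\sigma\le1$, and let $x_0,f_j,\bar g_j$ be arbitrary. Let $g_j=\bar g_j+(1-h\sigma)^{J-j}\gamma$, where $\gamma$ ranges over $[-R,R]^n$. Then one can take*
$$k_0=C_0\Big[1+\sigma T+\log^+\frac{n^2L_1\epsilon_0}{R\delta}\Big].$$

3. *Let $f,g$ be continuous and piecewise analytic, and fix any $x_0$. As $h\to0$, with uniformly bounded initial iterates, $O(\log\log J)$ iterations give $\max_j\|x_j^k-x(t_j)\|=O(h)$.*

*Note.* Part 2 is a smoothed analysis in the sense of [15]. It involves $A$ only through the one-sided constant $\omega$, so it does not deteriorate when a dissipative $A$ becomes stiff. The algorithm itself is deterministic.

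*Proof.* **Part A: a criterion for termination.** In all cases $h\omega\le1/2$ and $h\kappa\le1/8$ (in part 3, for small $h$). The map $\xi\mapsto\xi-hF(t_j,\xi)$ is continuous and strongly monotone, so (1.2) has a unique solution. With $\rho=(1-h\omega)^{-1}$, we have $\|(I-hA_D)^{-1}\|\le\rho\le2$ and $\rho^J\le e^{2\omega T}$.

Write $q_j=Nx_j+g_j$ and define

$$\mathcal J(\epsilon)=\{j:D(q_j+Ne)q_j\ne Y(q_j)\text{ for some }\|e\|\le\epsilon\},\qquad \Gamma_h=\sup_{\epsilon>0}\frac{h\,\#\mathcal J(\epsilon)}{\epsilon}.$$

Subtracting (1.2) from (2.14) and using Lemma 2.1(iii), we get

$$\|x_j^{k+1}-x_j\|\le h\kappa\sum_{i\le j,\ i\in\mathcal J(\epsilon_k)}\rho^{\,j-i+1}\|x_i^k-x_i\|. \tag{2.16}$$

First drop the restriction $i\in\mathcal J(\epsilon_k)$ and iterate. The inequality $\binom{J+k-1}{k}u^k\le(1-u)^{-J}$, with $u=4h\kappa\le1/2$, gives

$$\epsilon_k\le\rho^J(2h\kappa)^k\binom{J+k-1}{k}\epsilon_0\le e^{(2\omega+8\kappa)T}\,2^{-k}\epsilon_0. \tag{2.17}$$

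Now suppose $\Gamma_h\le\lambda$. Put $K=\max\{\kappa e^{2\omega T},1/T\}$ and $\eta_k=K\lambda\epsilon_k$. By (2.16), $\eta_{k+1}\le\eta_k^2$. By (2.17), $\eta_{k_1}\le1/2$ for

$$k_1=\Big\lceil\log_2^+\big(2K\lambda e^{(2\omega+8\kappa)T}\epsilon_0\big)\Big\rceil. \tag{2.18}$$

After $\lceil\log_2\log_2(2J)\rceil$ further iterations, $\eta_k<1/J$. Hence $h\,\#\mathcal J(\epsilon_k)\le T\eta_k<h$, so $\mathcal J(\epsilon_k)$ is empty, and (2.16) gives $\epsilon_{k+1}=0$. Thus (2.15) holds with $k_0=k_1+2$.

**Part B: varying the initial value.** The maps $x_0\mapsto x_j$ are bijections which, together with their inverses, have Lipschitz constant $\ell=e^{2\Lambda T}$. If $j\in\mathcal J(\epsilon)$, then $x_j$ is within $\epsilon$ of some $H_{c,t_j}$, by Lemma 2.1(iii).

Use these maps in (2.9), and replace the time integral by $h\sum_j$. Then (2.10) and (2.11) hold with $h\,\#\mathcal J(\epsilon)$ in place of $|E(\epsilon)|$. The proof of (2.6) shows that $\Gamma_h\le\lambda$ outside a set of relative measure $\delta$, where

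$$\lambda=\frac{(12e^{4\Lambda T})^mn_cT}{R\delta}.$$

Since $\omega\le\Lambda$ and $\kappa\le2\Lambda$, (2.18) proves part 1.

**Part C: varying the source.** Fix $i$. Let $\hat y(q)$ have $i$th component zero, and let its other components solve the complementarity problem with row and column $i$ deleted. Put $\zeta_i(q)=(q+M\hat y(q))_i$. This function has slope one in the $i$th coordinate of $q$, and

$$|\zeta_i(q+Ne)-\zeta_i(q)|\le L_1\|e\|.$$

If $\zeta_i(q)\ge0$, then $Y(q)=\hat y(q)$. If $\zeta_i(q)<0$, then $Y_i(q)>0$, by uniqueness for the reduced problem. So the support of $Y(q)$ is $\{i:\zeta_i(q)<0\}$. Moreover, $D_Sq=Y(q)$ whenever $\zeta_i(q)\le0$ on $S$ and $\zeta_i(q)\ge0$ off $S$. It follows that

$$\mathcal J(\epsilon)\subseteq\bigcup_{i=1}^n\{j:|\zeta_i(q_j)|\le L_1\epsilon\}. \tag{2.19}$$

Let $w_j=(1-h\sigma)^{J-j}$. Increase $\gamma_i$ by $s>0$, keeping the other components fixed. By Lemma 2.1(ii), the resulting change $d_j$ in $x_j$ satisfies

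$$(1-h\omega)\|d_j\|\le\|d_{j-1}\|+hL\|B\|w_js,\qquad d_0=0.$$

Since $w_{j-1}=(1-h\sigma)w_j$, the definition of $\sigma$ gives $L_1\|d_j\|\le w_js/2$ by induction. Therefore $\zeta_i(q_j)$ increases by at least $w_js/2\ge as$, where $a=e^{-2\sigma T}/2$.

As a continuous function of $\gamma_i\in\mathbb R$, $\zeta_i(q_j)$ thus has a unique zero $s_j$, and $|\zeta_i(q_j)|\ge a|\gamma_i-s_j|$. Let $\mu_i$ place mass $h$ at each $s_j$. Its total mass is $T$, and

$$h\,\#\{j:|\zeta_i(q_j)|\le L_1\epsilon\}\le\frac{2L_1\epsilon}{a}\,\mathcal M\mu_i(\gamma_i).$$

Apply Lemma 2.2(i) on the line, integrate over the other components of $\gamma$, and sum over $i$ using (2.19). The relative measure of $\{\Gamma_h>\lambda\}$ is at most

$$\frac{6n^2L_1Te^{2\sigma T}}{R\lambda}.$$

Choose $\lambda$ to make this equal to $\delta$. (If $L_1=0$, every $\mathcal J(\epsilon)$ is empty.) Since $\omega,\kappa\le\sigma$, (2.18) proves part 2.

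**Part D: piecewise analytic sources.** Now $\dot x$ is Lipschitz, so $x(t_j)$ satisfies (1.2) with a defect $O(h^2)$, and $x_j-x(t_j)=O(h)$. Put $\tilde\epsilon_k=\max_j\|x_j^k-x(t_j)\|$. By (2.17), $\tilde\epsilon_k=O(2^{-k}+h)$.

Repeat the derivation of (2.16) with $x(t_j)$ in place of $x_j$. By (2.13), $h\,\#\{j:t_j\in E(\epsilon)\}=O(\epsilon^{1/\nu}+h)$. Hence there is $C\ge1$, independent of $h$, such that

$$\tilde\epsilon_{k+1}\le C\max\{\tilde\epsilon_k^{\,1+1/\nu},h\}\qquad\text{whenever }\tilde\epsilon_k\le1.$$

For small $h$, there is $k_1$ independent of $h$ such that $C^\nu\tilde\epsilon_k\le1/2$ for all $k\ge k_1$. Induction gives

$$C^\nu\tilde\epsilon_{k_1+l}\le\max\big\{2^{-(1+1/\nu)^l},\,C^{\nu+1}h\big\},$$

which proves part 3. ∎

## 3. Generalization to the Z-matrix LCS and to nonlinear problems.

### 3.1. The Z-matrix LCS.

Suppose that the off-diagonal entries of $M$ are nonpositive. If the set $\mathrm{FEA}(q)=\{y\ge0:q+My\ge0\}$ is nonempty, it has a least element $y_{\min}(q)$, which solves the complementarity problem [5]. The map $y_{\min}$ is Lipschitz on its domain [4, Theorem 2.3].

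To keep the iterates feasible, [17, Theorem 3.2] restricts both the time interval and the initial iterate. We avoid these restrictions by extending $y_{\min}$. With $\mathbf 1=(1,\dots,1)^\top$, put

$$\tau(q)=\min\{\tau\ge0:\mathrm{FEA}(q+\tau\mathbf 1)\ne\emptyset\},\qquad Y(q)=y_{\min}\big(q+\tau(q)\mathbf 1\big). \tag{3.1}$$

Evaluating $Y$ takes two linear programs.

**THEOREM 3.1.** *For a Z-matrix $M$, the map* (3.1) *satisfies* (2.1)*. Hence Theorem* 2.3 *and parts* 1 *and* 3 *of Theorem* 2.4 *hold for* (2.2) *with this $Y$. Whenever* (1.1) *has a solution on $[0,T]$ with $y=y_{\min}(Nx+g)$, its state $x$ is the limit of* (2.3)*.*

*Proof.* By linear programming duality,

$$\tau(q)=\max\{-q^\top p:p\ge0,\ M^\top p\le0,\ \mathbf 1^\top p\le1\}.$$

This is a maximum of finitely many linear forms, so $Y$ is continuous.

The least element is the unique minimizer of $\mathbf 1^\top y$ over $\mathrm{FEA}(q)$, and is therefore a vertex. It is determined by $n$ independent active constraints, so it equals one of finitely many linear functions of $q$. The same is then true of $Y$. Any Borel choice of a matching matrix, such as the first in a fixed list, gives (2.1).

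Finally, $\tau(Nx+g)=0$ along a least-element solution, which therefore coincides with the unique solution of (2.2). ∎

### 3.2. Nonlinear problems.

Consider

$$\dot x=\Phi(t,x,y),\qquad0\le y\perp G(t,x,y)\ge0,\qquad x(0)=x_0. \tag{3.2}$$

Assume that $\Phi$, $G$, and their Jacobians in $(x,y)$ are continuous. Assume also that these Jacobians are bounded and Lipschitz in $(x,y)$, uniformly in $t$. Finally, let $G$ be a uniform P-function: for some $\vartheta>0$ and all $t,x,y,y'$,

$$\max_i\,(y-y')_i\big(G(t,x,y)-G(t,x,y')\big)_i\ge\vartheta\|y-y'\|^2.$$

Then the complementarity problem has a unique solution $Y(t,x)$, which is continuous in $(t,x)$ [7].

For each $S$, the map $y_S\mapsto G_S(t,x,(y_S,0))$ has a Jacobian whose inverse is bounded by $1/\vartheta$. By Hadamard's theorem it is a diffeomorphism. Let $Y_S(t,x)$ be its zero, padded with zeros outside $S$, and put

$$F_S(t,x)=\Phi(t,x,Y_S(t,x)),\qquad F(t,x)=\Phi(t,x,Y(t,x)).$$

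Implicit differentiation shows that the Jacobians $\partial_xF_S$ are bounded by some $\Lambda$ and are Lipschitz in $x$ with some constant $K$. Also, $F(t,x)=F_S(t,x)$ when $S$ is the support of $Y(t,x)$. With $S^k(t)$ the support of $Y(t,x^k(t))$, the algorithm becomes

$$\dot x^{k+1}=F_{S^k}(t,x^k)+\partial_xF_{S^k}(t,x^k)\,(x^{k+1}-x^k),\qquad x^{k+1}(0)=x_0. \tag{3.3}$$

**THEOREM 3.2.** *Under these assumptions, the uniform errors of* (3.3) *satisfy $\epsilon_k\le e^{\Lambda T}(2\Lambda T)^k\epsilon_0/k!$ for every $x_0$ and every bounded measurable initial iterate. For $0<\alpha\le1$ and $x_0$ outside an $\mathcal H^{m-1+\alpha}$-null set,*

$$\epsilon_{k+1}\le C(x_0)\,\epsilon_k^{1+\alpha}\qquad\text{for all }k.$$

*In particular, the convergence is Q-quadratic for almost every $x_0$.*

*Proof.* Fix $t$ and omit it from the notation. Call $S$ *active* at $\xi$ if $F_S(\xi)=F(\xi)$.

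Move along the segment from $x^k$ to $x$, starting with $S_0=S^k$. Let $\xi_1$ be the last point at which $S_0$ is active. If $\xi_1\ne x$, finiteness and continuity give an index $S_1$ that is active both at $\xi_1$ and beyond it. Repeating this yields distinct indices $S_0,\dots,S_p$ and ordered points $\xi_1,\dots,\xi_p$ such that $S_{l-1}$ and $S_l$ are both active at $\xi_l$, and $S_p$ is active at $x$. This construction applies to any segment, and adding the increments shows that $F$ has Lipschitz constant $\Lambda$.

The error satisfies $\dot e^{k+1}=\partial_xF_{S_0}(x^k)e^{k+1}-r$, where

$$r=F(x)-F_{S_0}(x^k)-\partial_xF_{S_0}(x^k)(x-x^k).$$

The bound $\|r\|\le2\Lambda\|e^k\|$ gives the factorial estimate. It also gives $\epsilon_{k+1}\le C\epsilon_k$, so for the second estimate we may assume $0<\epsilon:=\epsilon_k\le1$. Telescoping yields

$$\|r\|\le\tfrac12K\epsilon^2+\sum_{l=1}^p\|(F_{S_l}-F_{S_{l-1}})(x)\|. \tag{3.4}$$

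Let $\phi$ be a component of the $l$th difference, and put $\xi=\xi_l$. Then $\phi(\xi)=0$, so

$$|\phi(x)|\le\epsilon\|\nabla\phi(\xi)\|+K\epsilon^2. \tag{3.5}$$

The zero set of $\phi$ need not be a smooth surface, so we use a Laplacian in place of the surface measure in (2.9). The function $\psi=|\phi|+K\|\cdot\|^2$ is a maximum of two convex functions. Hence $\Delta\psi$ is a nonnegative, locally finite measure. Testing with radial functions and using convexity along rays, we obtain for almost every $s>0$

$$\Delta\psi(\mathcal B(\xi,s))=s^{m-1}\frac{d}{ds}\int_{\mathbb S^{m-1}}\psi(\xi+s\theta)\,d\theta\ \ge\ s^{m-1}\int_{\mathbb S^{m-1}}|\nabla\phi(\xi)^\top\theta|\,d\theta.$$

Letting $s\uparrow\epsilon$ gives $\|\nabla\phi(\xi)\|\le C\epsilon^{1-m}\Delta\psi(\mathcal B(x,2\epsilon))$.

Let $\mu_t$ be the sum of the measures $\Delta\psi$ over all components of all differences $F_S(t,\cdot)-F_{S'}(t,\cdot)$. By (3.4) and (3.5),

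$$\|r(t)\|\le C\epsilon^2+C\epsilon^{2-m}\mu_t\big(\mathcal B(x(t),2\epsilon)\big).$$

Each $\psi$ is jointly continuous in time and space, so $\mu_t$ is weakly-* continuous in $t$ and locally uniformly bounded. With $\varphi_t$ the flow of $F$, the formula $\mu(U)=\int_0^T\mu_t(\varphi_t(U))\,dt$ thus defines a locally finite measure, independent of $x_0$. Integrating the error equation gives

$$\epsilon_{k+1}\le C\epsilon^2+C\epsilon^{2-m}\mu\big(\mathcal B(x_0,2e^{\Lambda T}\epsilon)\big).$$

Lemma 2.2(ii) with $s=m-1+\alpha$ completes the proof. ∎

## 4. Examples.

Take $m=n=T=1$, $A=0$, $B=M=1$, $N=-1$, and $g=0$. Then (1.1) becomes $\dot x=x^++f$. Start from $x^0\equiv0$. Let $\chi_k$ be the indicator of $\{x^k>0\}$, and put $d^k=x-x^k$. Algorithm (2.3) gives

$$\dot d^{k+1}=\chi_kd^{k+1}+(x^+-\chi_kx),\qquad d^{k+1}(0)=0. \tag{4.1}$$

The last term is nonnegative, so $d^{k+1}$ is nonnegative and nondecreasing.

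### 4.1. The orders are sharp.

Suppose that $x$ is strictly decreasing and that $x(t_*-s)\sim s^\nu$ as $s\downarrow0$, for some $t_*\in(0,1]$. By induction, $\chi_k$ is the indicator of $[0,t_*-\delta_k)$, where $\delta_0=t_*$ and $0<\delta_{k+1}<\delta_k$. Indeed, (4.1) gives $d^{k+1}=0$ up to time $t_*-\delta_k$, and $d^{k+1}(t)=\int_{t_*-\delta_k}^tx^+$ afterward. Hence

$$\epsilon_{k+1}=\int_0^{\delta_k}x(t_*-s)\,ds,\qquad x(t_*-\delta_{k+1})=\epsilon_{k+1}-\epsilon_{k+2}.$$

Since $\epsilon_k\to0$, we have $\delta_k\to0$. Therefore $\epsilon_{k+1}\sim\delta_k^{\nu+1}/(\nu+1)$ and $\epsilon_k\sim\delta_k^\nu$, so

$$\epsilon_{k+1}\sim\frac{\epsilon_k^{1+1/\nu}}{\nu+1}.$$

For $f\equiv-1$ and any $x_0\in(0,1/2)$, this applies with $\nu=1$. The order in (2.5) is thus exactly two on an open set of initial values. The solution $x(t)=(1-t)^\nu$, with polynomial source $f=\dot x-x$, has order exactly $1+1/\nu$, as in part 4 of Theorem 2.3.

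### 4.2. An exceptional initial value with a smooth source.

Fix $p>1$, and put $l_i=b(i+1)^{-p}$, where $b$ is chosen so that $2\sum_{i\ge0}l_i=1$. Place intervals $I_0,I_1,\dots$ from left to right in $[0,1)$, so that $I_i$ has length $l_i$ and is followed by a gap of the same length. Put

$$a_k=\prod_{i<k}l_i=\frac{b^k}{(k!)^p}.$$

Let $x=a_i$ on $I_i$ and $x(1)=0$. Join successive plateaus by rescaled copies of a fixed smooth monotone step that is flat at both ends. Since $a_il_i^{-r}\to0$ for every $r$, both $x$ and $f=\dot x-x$ belong to $C^\infty[0,1]$.

We claim that $d^k\ge a_k$ on $I_k$. This is clear for $k=0$. If it holds for $k$, then $\chi_k=0$ on $I_k$, and (4.1) gives $d^{k+1}\ge a_kl_k=a_{k+1}$ to the right of $I_k$. Consequently,

$$\epsilon_k\ge\frac{b^k}{(k!)^p}\qquad\text{for all }k.$$

So $k!$ in (2.4) cannot be replaced by a higher power of $k!$, and analyticity in part 4 cannot be weakened to $C^\infty$ smoothness. Adding $m-1$ uncoupled constant variables produces a hyperplane of exceptional initial values. The dimension bound $m-1$ in part 3 is therefore attained.

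## 5. Conclusions.

For the P-matrix DLCP with integrable sources, passing active sets to the ODE system improves the factorial rate of [17] asymptotically at every initial value. At almost every initial value it gives global Q-quadratic convergence. For small step-sizes and most data, in the sense of Theorem 2.4, the discrete algorithm returns the implicit Euler solution after $\log_2\log_2J+O(1)$ parallel iterations. Almost-everywhere quadratic convergence also holds for least-element Z-matrix problems and for the nonlinear problems of section 3.2.

The improvement concerns the number of iterations. The discretization remains first order, the linear systems have time-dependent coefficients, and we report no timings. Section 4.2 shows that exceptional initial values are unavoidable for this algorithm. We do not know whether another algorithm of comparable cost converges doubly exponentially for all continuous sources and all initial values.
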